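# PARTICLES VERSUS KERNELS IN RANDOM WALK POPULATION MONTE CARLO

Claude

*Autonomous unpublished manuscript*

A population Monte Carlo sampler can be given more particles, or more kernels among which to adapt. We determine how far one resource can replace the other when $N$ particles move in $\mathbb R^d$ according to mixtures of $D$ fixed random walk kernels. For every target density and every rule for updating the mixture, the Rao–Blackwellized algorithm can estimate the normalizing constant accurately at two consecutive iterations only if
$$\operatorname{arcosh}(N^{1/d})+d^{-1}\log D\ \ge\ \log(1+\sqrt2)-O(d^{-1/2}).$$
Without Rao–Blackwellization, the condition becomes $N^{2/d}\ge 1+D^{-2/d}-O(d^{-1/2})$. For a Gaussian target and a fixed number of iterations, suitable kernels and updating rules attain both boundaries on the exponential scale. The lower bounds rest on a sharp extension of the entropy power inequality to Wyner's common information.

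## 1. Introduction.

1.1. *Two computational resources.* Population Monte Carlo (PMC) [7] repeatedly moves, reweights and resamples $N$ points in order to approximate a density $\pi$. In the version of Douc, Guillin, Marin and Robert [14], the moves come from a mixture of $D$ kernels fixed in advance, and the mixture coefficients are learned during the run. These authors let $N$ tend to infinity and compare two ways of weighting a move. If the denominator of the weight is the kernel actually used, their update learns nothing. If it is the whole mixture (Rao–Blackwellization), the update approaches the best mixture for a Kullback criterion.

Sections 2.1 and 7 of [14] warn informally that a large dimension $d$ will call for more computation and more kernels. This leaves several possibilities open. Some targets might be easy, a better update might help, or a large family of kernels might make up for a small population.

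We settle these questions on the exponential scale for random walk kernels, taking the accuracy of the estimated normalizing constant as the criterion. With $e^{o(d)}$ kernels, every target requires $2^{d/2-o(d)}$ particles. With $e^{o(d)}$ particles, every target requires $(1+\sqrt2)^{d-o(d)}$ kernels under Rao–Blackwellization, and superexponentially many without it. We obtain the whole boundary between these regimes for both weights, and show that a Gaussian target attains it.

1.2. *Earlier bounds.* The collapse of importance weights in high-dimensional models with independent components was analyzed by Bengtsson, Bickel and Li [4]. For a given target and proposal, Chatterjee and Diaconis [9] showed that the necessary sample size is roughly the exponential of the Kullback divergence, provided that the log weight is concentrated; see also [1, 19]. In the other direction, polynomial cost is possible for some targets, by tempering [5], by adapting a Gaussian proposal [3] or by sampling from the prior [17]. These results either fix the proposal or concern particular families of targets. We know of no earlier bound on the pair $(N,D)$ that holds for all targets and all updating rules.

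The relevant information measure turns out to be the relaxed common information of Wyner [24]. Sula and Gastpar computed it for Gaussian pairs [21]. For other scalar pairs, they bounded it below by the Gaussian value minus the divergence from normality [22]. That correction is unbounded over the targets considered here. We prove a bound, for a sum of independent vectors and one of its terms, that depends only on the two entropies. It contains the entropy power inequality, of which other extensions appear in [2, 10]. Our proof follows the heat flow method of Stam [20], in the form used for Brascamp–Lieb inequalities in [8]. Our use of the inequality on a subset of a product space is close in spirit to the restricted Minkowski sums of Szarek and Voiculescu [23].

1.3. *Plan and objectives.* Section 2 describes the algorithms. Section 3 proves the entropy inequality and can be read on its own. Section 4 derives the lower bounds, which hold for finite $N$, $D$ and $d$ and at every iteration. Section 5 gives the matching constructions, and Section 6 contains three examples.

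## 2. The $D$-kernel schemes.

2.1. *The framework.* The target $\pi$ is an arbitrary probability density on $\mathbb R^d$, and $\bar\pi=\pi\otimes\pi$. We write $h$ for differential entropy, $I$ for mutual information and $\mathrm{KL}$ for the Kullback divergence. Throughout, the kernels satisfy
$$\text{(A)}\qquad q_k(x,y)=g_k(y-m(x)),\quad 1\le k\le D,\qquad |\det\nabla m|\ge\kappa^d .$$
Here the $g_k$ are probability densities, $m:\mathbb R^d\to\mathbb R^d$ is injective and continuously differentiable, and $0<\kappa\le1$. Random walks correspond to $m(x)=x$ and $\kappa=1$. The $g_k$ need not be centered or symmetric. Both $m$ and the $g_k$ may depend on $\pi$, but they are chosen before the run.

For $\alpha$ in the simplex $\mathscr S$ of $\mathbb R^D$, put $q_\alpha=\sum_k\alpha_kq_k$.

GENERAL $D$-KERNEL SCHEME. At time 0, draw $x_{1,0},\dots,x_{N,0}$ independently from a density $\nu_0$, and set $\omega_{i,0}=\pi(x_{i,0})/\nu_0(x_{i,0})$. At time $t\ge1$:

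(a) draw the parents $(\tilde x_{i,t-1})_{i\le N}$ from $(x_{i,t-1})_{i\le N}$ by multinomial sampling with probabilities proportional to $\omega_{i,t-1}$ (uniformly, if all weights vanish);

(b) choose $\alpha_{1,t},\dots,\alpha_{N,t}\in\mathscr S$ as measurable functions of everything simulated so far;

(c) independently for each $i$, draw $K_{i,t}\sim\alpha_{i,t}$ and then $x_{i,t}\sim q_{K_{i,t}}(\tilde x_{i,t-1},\cdot)$;

(d) compute either the *basic* or the *Rao–Blackwellized* weights,
$$\omega_{i,t}=\frac{\pi(x_{i,t})}{q_{K_{i,t}}(\tilde x_{i,t-1},x_{i,t})}\qquad\text{or}\qquad \omega_{i,t}=\frac{\pi(x_{i,t})}{q_{\alpha_{i,t}}(\tilde x_{i,t-1},x_{i,t})}.$$

The two algorithms of [14] are the cases where $\alpha_{i,t}$ does not depend on $i$ and, for $t\ge2$, records the share of weight obtained by each kernel at time $t-1$.

To treat both weights together, let $A_{i,t}=\alpha_{i,t}$ in the Rao–Blackwellized case, and let $A_{i,t}$ be the vertex of $\mathscr S$ with index $K_{i,t}$ in the basic case. Let $\mathcal G_t$ be generated by the history up to time $t-1$, the parents and the $A_{i,t}$. Given $\mathcal G_t$, the $x_{i,t}$ are independent with densities $q_{A_{i,t}}(\tilde x_{i,t-1},\cdot)$, and these densities are the denominators of the weights. Hence
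$$\mathbb E[\omega_{i,t}f(x_{i,t})\mid\mathcal G_t]\le\pi(f)\tag{1}$$
for every nonnegative $f$, which may itself depend on $\mathcal G_t$. Equality holds when the kernels are positive.

2.2. *The criterion.* Put
$$Z_t=\frac1N\sum_{i=1}^N\omega_{i,t}.$$
When $\pi$ is known up to a constant, $Z_t$ is the ratio of the estimated constant to the true one. The convergence $Z_t\to1$ is also a step in the proofs of the limit theorems of [14]. We ask when $Z_t$ can be close to 1 at consecutive iterations. A single iteration would not be a meaningful test, since one could take $\nu_0=\pi$.

The Kullback criterion of [14] does not answer this question. Consider random walks and a target with finite entropy and variance. For $(X,Y)\sim\bar\pi$, the entropy power inequality gives
$$\mathrm{KL}(\bar\pi\,\|\,\pi\otimes q_\alpha)\ge h(Y-X)-h(Y)\ge\tfrac d2\log2$$
for every fixed $\alpha$. This suggests that $2^{d/2}$ particles are needed whatever $D$ may be. Section 5 shows that the suggestion is false, because a random $\alpha$ can carry information about the current positions of the particles. The problem is to find how much of this information $D$ kernels can use.

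## 3. An entropy power inequality for common information.

3.1. *The inequality.* We shall condition independent vectors on an event of small probability, so we need a statement that tolerates some dependence.

THEOREM 3.1. *Let $X,Y$ be random vectors in $\mathbb R^d$ with finite second moments and finite joint entropy. Let $K$ take values in a Polish space, with $I(K;X,Y)<\infty$. Let $\kappa,a,b$ be positive numbers with $2\kappa\tanh a\le1$. If*
$$I(X;Y)+\{d\log\kappa-h(X)+h(Y)\}_+\le d\log\cosh a\tag{2}$$
*and*
$$I(X;Y-X\mid K)\le d\log\cosh b,\tag{3}$$
*then*
$$d^{-1}I(K;X,Y)\ge\operatorname{arsinh}(\kappa\cosh a-\sinh a)-b.\tag{4}$$
*The implication remains true if all entropies and mutual informations in* (2)–(4) *are conditioned on a further variable with finitely many values.*

PROOF. We may assume that the right-hand side of (4) is positive. Put $W=X-Y$ and
$$\tau=\tanh a,\qquad r=\tanh b,\qquad\sigma=(1+\kappa^2-2\kappa\tau)^{1/2},\qquad\rho=\frac{\kappa-\tau}{\sigma}.$$
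Since $\rho/\sqrt{1-\rho^2}=\kappa\cosh a-\sinh a$, the right-hand side of (4) equals $\operatorname{artanh}\rho-b$. Thus $0<r<\rho<1$. Define
$$\mu=\frac1r,\qquad\lambda=\frac\kappa\sigma,\qquad\nu=\frac{1-\kappa\tau}{\sigma\tau}.$$
The condition $2\kappa\tau\le1$ says that $\nu\ge\lambda$.

We shall prove, without using (2) or (3), that
$$\begin{aligned}&I(K;X,Y)+\mu I(X;W\mid K)+\nu I(X;Y)-\lambda\{h(X)-h(Y)\}\\&\qquad\ge d\{\operatorname{artanh}\rho-b+\mu\log\cosh b+\nu\log\cosh a-\lambda\log\kappa\}.\end{aligned}\tag{5}$$
As $0<\lambda\le\nu$, inequalities (2), (3) and (5) give (4). Moreover, (5) is linear in the entropies and can be averaged over a conditioning variable, which gives the last assertion.

*Step 1: two Gaussian laws.* We use two coordinate systems on $\mathbb R^2$, namely $(X/\kappa,Y)$ and $(X/\kappa,W/\sigma)$. In the second system, define the covariances
$$\Sigma=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix},\qquad\Gamma=\frac{1-\rho}{1-r}\begin{pmatrix}1&r\\r&1\end{pmatrix}.\tag{6}$$
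Every entry of $\Sigma-\Gamma$ equals $(\rho-r)/(1-r)$, so $\Sigma\succeq\Gamma\succ0$. In the first system, $\Sigma$ has unit diagonal and off-diagonal entry $\tau$.

For a covariance $\Omega$ and a linear form $\ell$, put $\Omega^\ell=\Omega\ell\ell^{\mathsf T}\Omega/(\ell^{\mathsf T}\Omega\ell)$. This is the covariance of $\mathbb E[G\mid\ell(G)]$ when $G\sim\mathcal N(0,\Omega)$, so it transforms as a covariance under a change of coordinates. Regarding $X,Y,W$ as linear forms, set
$$M_1=(1-\nu)\Sigma+(\nu-\lambda)\Sigma^X+(\nu+\lambda)\Sigma^Y,\qquad M_2=(1+\mu)\Gamma-\mu\Gamma^X-\mu\Gamma^W.$$
We claim that
$$M_1=M_2\succeq0.\tag{7}$$
In the second system,
$$\Gamma^X+\Gamma^W=\frac{1-\rho}{1-r}\begin{pmatrix}1+r^2&2r\\2r&1+r^2\end{pmatrix},\qquad\text{so}\qquad M_2=(1-\rho)\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\succeq0.$$
The vector $(1,-1)$ has coordinates $(1,\kappa+\sigma)$ in the first system. In that system, therefore,
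$$M_2=(1-\rho)\begin{pmatrix}1&\kappa+\sigma\\\kappa+\sigma&(\kappa+\sigma)^2\end{pmatrix},$$
whereas
$$M_1=\begin{pmatrix}1-\lambda(1-\tau^2)+\nu\tau^2&\tau(1+\nu)\\\tau(1+\nu)&1+\lambda(1-\tau^2)+\nu\tau^2\end{pmatrix}.$$
Using $\sigma^2-\kappa^2=1-2\kappa\tau$, one finds that the entries $(1,1)$, $(1,2)$ and $(2,2)$ of both matrices are
$$1-\frac{\kappa-\tau}\sigma,\qquad\tau+\frac{1-\kappa\tau}\sigma,\qquad1+\frac{\kappa+\tau-2\kappa\tau^2}\sigma.$$
This proves (7).

*Step 2: two heat flows.* Let $G_\Sigma$ and $G_\Gamma$ be centered Gaussian vectors with covariances $\Sigma\otimes\mathrm{Id}_d$ and $\Gamma\otimes\mathrm{Id}_d$, independent of $(X,Y,K)$. For $s\ge0$, put
$$(X_s,Y_s)=(X,Y)+\sqrt s\,G_\Sigma,\qquad(X'_s,Y'_s)=(X,Y)+\sqrt s\,G_\Gamma,\qquad W'_s=X'_s-Y'_s,$$
and
$$\begin{aligned}\Phi(s)={}&(1-\nu)h(X_s,Y_s)+(\nu-\lambda)h(X_s)+(\nu+\lambda)h(Y_s)\\&-(1+\mu)h(X'_s,Y'_s\mid K)+\mu h(X'_s\mid K)+\mu h(W'_s\mid K).\end{aligned}$$
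The map $(X,Y)\mapsto(X,W)$ preserves volume, so $\Phi(0)$ is the left-hand side of (5).

Let $J_s$ be the $2\times2$ Fisher matrix of $(X_s,Y_s)$, as defined in Appendix A. Let $J'_s$ be the Fisher matrix of $(X'_s,Y'_s)$ given $K$, averaged over $K$. Because $\Sigma\succeq\Gamma$, the law of $(X_s,Y_s)$ is a mixture of translates of these conditional laws. Convexity of Fisher information gives $J_s\preceq J'_s$.

Apply the identity (15) to the two joint entropies in $\Phi$. Apply the inequality (16) to the four marginal entropies, whose coefficients are nonnegative. By (7), for $s>0$,
$$2\Phi'(s)\le\operatorname{tr}(M_1J_s)-\operatorname{tr}(M_2J'_s)=\operatorname{tr}\{M_2(J_s-J'_s)\}\le0.$$

By Appendix A, $\Phi$ is continuous at 0. As $s\to\infty$, the terms in $\log s$ cancel, and $\Phi(s)$ tends to the same combination of the entropies of $G_\Sigma$ and $G_\Gamma$. This limit is
$$d\Big\{\frac12\log\frac{\det\Sigma}{\det\Gamma}-\frac\mu2\log(1-r^2)-\frac\nu2\log(1-\tau^2)-\lambda\log\kappa\Big\},$$
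which is the right-hand side of (5). □

3.2. *Independent summands.* The relaxed common information of two vectors is
$$C_\gamma(U;V)=\inf\{I(K;U,V):\ I(U;V\mid K)\le\gamma\},\qquad\gamma\ge0,$$
and $C_0$ is Wyner's common information.

COROLLARY 3.2. *Let $X,Y$ be independent vectors in $\mathbb R^d$ with finite second moments and entropies, and put $\kappa=e^{\{h(X)-h(Y)\}/d}$. Then*
$$C_\gamma(X;X+Y)\ge d\,\{\operatorname{arsinh}\kappa-\operatorname{arcosh}e^{\gamma/d}\}_+ .$$
*Equality holds for Gaussian vectors with proportional covariances.*

PROOF. Apply Theorem 3.1 to $(X,-Y)$, and let $a\downarrow0$ and $b\downarrow\operatorname{arcosh}e^{\gamma/d}$.

The Gaussian value is that of [21]. We recall the optimal $K$, which will be needed later. After a linear change of variables, both covariances are scalar. If the expression in braces is not positive, take $K$ constant. Otherwise use (6) with $\tau=0$ and $b=\operatorname{arcosh}e^{\gamma/d}$. Write the pair as a sum of independent Gaussian vectors $G_\Gamma+G_{\Sigma-\Gamma}$, and take $K=G_{\Sigma-\Gamma}$. □

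For $\gamma=I(X;X+Y)$ we have $C_\gamma=0$, and the corollary becomes the entropy power inequality
$$e^{2h(X+Y)/d}\ge e^{2h(X)/d}+e^{2h(Y)/d}.$$
Since $u\mapsto\operatorname{arsinh}e^u$ is 1-Lipschitz, the corollary also implies the bound of [22] for pairs of the form $(X,X+Y)$.

## 4. Lower bounds for every target.

The two weights have different boundaries. The amounts by which $(N,D)$ falls short of them are
$$\begin{aligned}\Delta_{\mathrm{RB}}&=\operatorname{arsinh}\kappa-d^{-1}\log D-\operatorname{arcosh}(N^{1/d}),\\\Delta_{\mathrm B}&=\operatorname{arsinh}(\kappa D^{-1/d})-\operatorname{arcosh}(N^{1/d}).\end{aligned}$$
Note that $\Delta_{\mathrm{RB}}\le\Delta_{\mathrm B}<1$. Let $\Delta$ denote one of these numbers, assumed positive, and put
$$\varepsilon=\{\cosh(\Delta/5)\}^{-d}\le e^{-d\Delta^2/51}.$$
Call a pair $(x,y)$ a *descent* if $\pi(y)<e^{-d\Delta/5}\pi(x)$.

4.1. *A single move.* The next result says that, under $\bar\pi$, nearly all pairs other than descents have a weight much larger than $N$. This remains true when the mixture is chosen with knowledge of the parent.

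PROPOSITION 4.1. *Assume* (A), *and let $N\ge1$ be real. Let $(A,\xi)$ take values in $\mathscr S\times\mathbb R^d$ with $\xi\sim\pi$, and let $Y\sim\pi$ be independent of $(A,\xi)$. Suppose that $\Delta=\Delta_{\mathrm{RB}}>0$, or that $A$ is almost surely a vertex and $\Delta=\Delta_{\mathrm B}>0$. Then*
$$\mathbb P\{\pi(Y)\le(N/\varepsilon)\,q_A(\xi,Y)\ \text{ and }\ (\xi,Y)\text{ is not a descent}\}\le\varepsilon.$$

PROOF. Put $a=\Delta/5$ and suppose that the probability exceeds $\varepsilon$. The event then contains an event $E$, still of probability greater than $\varepsilon$, on which $|\xi|$, $|Y|$, $|\log\pi(\xi)|$ and $|\log\pi(Y)|$ are bounded. Let $P$ be the law of $(A,\xi,Y)$ and let $Q=P(\cdot\mid E)$. All information quantities below refer to $Q$. With $X=m(\xi)$, the pair $(X,Y)$ has a bounded density with bounded support.

Since $dQ/dP\le1/\varepsilon$, the chain rule gives
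$$I(A,\xi;Y)+\mathrm{KL}(Q_\xi\|\pi)\le\mathrm{KL}(Q\|P)\le d\log\cosh a.$$
There is no descent on $E$, so
$$h(Y)\le-\mathbb E_Q\log\pi(Y)\le ad-\mathbb E_Q\log\pi(\xi)=ad+h(\xi)+\mathrm{KL}(Q_\xi\|\pi).$$
Also $h(X)\ge h(\xi)+d\log\kappa$ by (A). With $\kappa'=\kappa e^{-a}$, these three inequalities yield
$$I(A,X;Y)+\{d\log\kappa'-h(X)+h(Y)\}_+\le d\log\cosh a.\tag{8}$$

Extend $Q$ by drawing an index $K$ with
$$Q(K=k\mid A,\xi,Y)=A_kq_k(\xi,Y)/q_A(\xi,Y).$$
Let $P'$ be the law under which $(A,\xi)$ has its original distribution, $K$ is drawn from $A$, and $Y$ is drawn from $q_K(\xi,\cdot)$. Then
$$\frac{dQ}{dP'}=\frac{\mathbb I_E\,\pi(Y)}{P(E)\,q_A(\xi,Y)}\le\frac N{\varepsilon^2}.$$
Under $P'$, the vectors $X$ and $Y-X$ are independent given $K$. Data processing and the chain rule therefore give
$$I(X;Y-X\mid K)\le\mathrm{KL}(Q\|P')\le\log(N/\varepsilon^2)\le d\log\cosh b,\tag{9}$$
where $b=\operatorname{arcosh}(N^{1/d})+2a$. The last step uses $\cosh u\cosh v\le\cosh(u+v)$ for $u,v\ge0$.

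Since $a<1/5$, we have $2\kappa'\tanh a\le1$. By (8), (9) and Theorem 3.1,
$$d^{-1}\log D\ge\operatorname{arsinh}(\kappa'\cosh a-\sinh a)-b\ge\operatorname{arsinh}\kappa-a-\sinh a-b.$$
If $\Delta=\Delta_{\mathrm{RB}}$, this reads $5a\le3a+\sinh a$, which is false.

If $A$ is a vertex, then $K$ is its index, and
$$I(X;Y\mid K)\le I(A,X;Y),\qquad h(X\mid K)\ge h(X)-\log D,\qquad h(Y\mid K)\le h(Y).$$
By (8), hypothesis (2) holds conditionally on $K$, with $\kappa'D^{-1/d}$ in place of $\kappa$. Apply the last assertion of Theorem 3.1, with $K$ as the conditioning variable and a constant auxiliary variable. It gives
$$0\ge\operatorname{arsinh}(\kappa D^{-1/d})-a-\sinh a-b.$$
For $\Delta=\Delta_{\mathrm B}$, this is the same contradiction. □

4.2. *The particle system.* In the actual algorithm, the parents need not have a law close to $\pi$. We deal with this by using the standard unbiasedness property of unnormalized particle measures [13], together with a truncation of the weights as in [9].

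Let $\varrho_n$ be the probability that $n$ independent draws from $\pi$ form $n-1$ consecutive descents. By exchangeability, $\varrho_n\le1/n!$. If $\pi$ is log-concave, then $\log\pi(Y)$ has variance at most $d$ for $Y\sim\pi$ ([16], Theorem 2.3). Symmetry and Chebyshev's inequality then give
$$\varrho_2\le25/(d\Delta^2).\tag{10}$$

THEOREM 4.2. *Consider any target and any general $D$-kernel scheme satisfying* (A).

(i) *Let $\Delta=\Delta_{\mathrm{RB}}$ for Rao–Blackwellized weights and $\Delta=\Delta_{\mathrm B}$ for basic weights. If $\Delta>0$, then for all $t\ge0$ and $n\ge2$,*
$$\mathbb E[1\wedge(Z_tZ_{t+1}\cdots Z_{t+n-1})]\le\varrho_n+2(n-1)\varepsilon\le\frac1{n!}+2(n-1)e^{-d\Delta^2/51}.$$

(ii) *For either choice of weights, suppose that $\Delta=\Delta_{\mathrm{RB}}>0$. For each $t\ge1$, there is a nonrandom Borel set $H\subset\mathbb R^{2d}$ such that*
$$\bar\pi(H)\ge1-\varrho_2-\varepsilon\ge\tfrac12-\varepsilon\qquad\text{and}\qquad\mathbb P\{(\tilde x_{i,t-1},x_{i,t})\in H\text{ for some }i\}\le\varepsilon.$$

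The Kullback criterion of [14] treats $\bar\pi$ as the target for parent–offspring pairs. When $\varepsilon$ is small, part (ii) shows that no weighting of these pairs, self-normalized or not, can approximate $\bar\pi(H)$.

PROOF OF THEOREM 4.2. Put $u=t+n-1$. For $t\le s\le u$, let $B_s$ be the event that all weights at times $t+1,\dots,s$ are at most $N/\varepsilon$. By (1) and Markov's inequality, $\mathbb P(B_u^c)\le(n-1)\varepsilon$.

Define functions with values in $[0,1]$ by $\varphi_0=1$ and
$$\varphi_{j+1}(x)=\int\mathbb I\{(x,y)\text{ is a descent}\}\,\varphi_j(y)\,\pi(y)\,dy,$$
and set
$$v_s=\mathbb E\Big[\mathbb I_{B_s}\,Z_t\cdots Z_{s-1}\,\frac1N\sum_i\omega_{i,s}\varphi_{u-s}(x_{i,s})\Big].$$
Then $v_t\le\pi(\varphi_{n-1})=\varrho_n$ and $v_u=\mathbb E[\mathbb I_{B_u}Z_t\cdots Z_u]$. To prove (i), it suffices to show that $v_s\le v_{s-1}+\varepsilon$ for $s>t$.

The resampling step satisfies
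$$Z_{s-1}\,\mathbb E\Big[\frac1N\sum_if(\tilde x_{i,s-1})\,\Big|\,\text{history up to time }s-1\Big]=\frac1N\sum_i\omega_{i,s-1}f(x_{i,s-1}).\tag{11}$$
Split the sum in $v_s$ according to whether $(\tilde x_{i,s-1},x_{i,s})$ is a descent. By (1) and (11), the descents contribute at most
$$\mathbb E\Big[\mathbb I_{B_{s-1}}Z_t\cdots Z_{s-1}\frac1N\sum_i\varphi_{u-s+1}(\tilde x_{i,s-1})\Big]=v_{s-1}.$$

For the other terms, consider the measure on $\mathscr S\times\mathbb R^d$ given by
$$\Lambda=\mathbb E\Big[Z_t\cdots Z_{s-1}\frac1N\sum_i\delta_{(A_{i,s},\,\tilde x_{i,s-1})}\Big].$$
The weights at time $s$ are at most $N/\varepsilon$ on $B_s$. By (1), these terms therefore contribute at most
$$(\Lambda\otimes\pi)\{(\alpha,x,y):\ \pi(y)\le(N/\varepsilon)q_\alpha(x,y),\ (x,y)\text{ is not a descent}\}.\tag{12}$$
By (11) and repeated use of (1), the second marginal of $\Lambda$ is at most $\pi$. We can thus add a nonnegative measure to $\Lambda$ to obtain a probability measure whose second marginal is $\pi$. Proposition 4.1 now bounds (12) by $\varepsilon$, which proves (i).

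For (ii), let $\iota$ be an independent uniform index in $\{1,\dots,N\}$. Let $\bar\alpha:\mathbb R^d\to\mathscr S$ be a Borel version of $\mathbb E[\alpha_{\iota,t}\mid\tilde x_{\iota,t-1}=x]$, and put
$$H=\{(x,y):\ \pi(y)>(N/\varepsilon)\,q_{\bar\alpha(x)}(x,y)\}.$$
Proposition 4.1 with $A=\bar\alpha(\xi)$ gives the bound on $\bar\pi(H)$. Given $\tilde x_{\iota,t-1}=x$, the point $x_{\iota,t}$ has density $q_{\bar\alpha(x)}(x,\cdot)$, which is at most $\varepsilon\pi/N$ on the corresponding section of $H$. The expected number of pairs in $H$ is thus at most $\varepsilon$. □

COROLLARY 4.3. *Under* (A), *suppose that $\mathbb P(Z_t\ge0.9,\ Z_{t+1}\ge0.9)\ge0.9$ for some $t$. With Rao–Blackwellized weights,*
$$\operatorname{arcosh}(N^{1/d})+d^{-1}\log D\ge\operatorname{arsinh}\kappa-11/\sqrt d.$$
*With basic weights,*
$$\operatorname{arcosh}(N^{1/d})\ge\operatorname{arsinh}(\kappa D^{-1/d})-11/\sqrt d.$$

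PROOF. Otherwise, Theorem 4.2(i) with $n=2$ gives $0.9^3\le\frac12+2e^{-121/51}<0.7$, which is false. □

## 5. Attaining the bounds.

In this section $\pi=\mathcal N(0,\mathrm{Id}_d)$ and $m(x)=\kappa x$. We fix $b>0$ and $R\ge0$, take
$$N=\lceil(\cosh b)^d\rceil,\qquad D=\lceil e^{Rd}\rceil,$$
and let $d\to\infty$. Call a sequence of schemes *consistent at time $t$* if
$$\sup_{|F|\le1}\mathbb E\Big|\frac1N\sum_i\omega_{i,t}F(\tilde x_{i,t-1},x_{i,t})-\bar\pi(F)\Big|\longrightarrow0.$$
At time 0, $F$ is a function of its second argument only. Consistency implies that $Z_t\to1$ in mean and that the self-normalized estimators converge.

By Corollary 4.3, consistency at two consecutive times requires $b\ge\operatorname{arsinh}(\kappa e^{-R})$ for basic weights, and $b+R\ge\operatorname{arsinh}\kappa$ for Rao–Blackwellized weights. We show that the corresponding strict inequalities are sufficient.

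5.1. *Propagation of consistency.* Below, $\iota$ is a uniform index and $Y\sim\pi$. They are independent of each other and of the scheme.

LEMMA 5.1. *Suppose that $\nu_0$ and the kernels are positive, and that the scheme is consistent at time $t-1$.*

(i) *The law of $(A_{\iota,t},\tilde x_{\iota,t-1})$ is within $o(1)$, in total variation, of a law whose second marginal is $\pi$.*

(ii) *If $\mathbb P\{\pi(Y)>w\,q_{A_{\iota,t}}(\tilde x_{\iota,t-1},Y)\}\to0$ for some $w=o(N)$, then the scheme is consistent at time $t$.*

PROOF. We have $\mathbb EZ_{t-1}=1$ and $\mathbb E|Z_{t-1}-1|\to0$. Under the probability measure $Z_{t-1}\,d\mathbb P$, the point $\tilde x_{\iota,t-1}$ has law $\pi$, by (11) and equality in (1). This proves (i).

For (ii), the hypothesis says that the terms with $\omega_{i,t}>w$ contribute $o(1)$ in mean. The contribution of the remaining terms has variance at most $w/N$ given $\mathcal G_t$. Uniformly in $F$, the weighted average is therefore within $o(1)$ in mean of $N^{-1}\sum_if(\tilde x_{i,t-1})$, where $f(x)=\int F(x,y)\pi(y)\,dy$. By multinomial sampling, the latter differs in mean from $N^{-1}\sum_i\omega_{i,t-1}f(x_{i,t-1})$ by at most $N^{-1/2}+\mathbb E|Z_{t-1}-1|$. Consistency at time $t-1$ completes the proof. □

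5.2. *Basic weights.* Here each particle selects a kernel that approximately cancels its position.

THEOREM 5.2. *If $b>\operatorname{arsinh}(\kappa e^{-R})$, there is a scheme with Gaussian kernels, basic weights and particle-dependent coefficients $\alpha_{i,t}$ that is consistent at every fixed time.*

PROOF. Choose $v>e^{-2R}$ such that $s^2=1+\kappa^2v<\cosh^2b$. The rate-distortion theorem for a Gaussian source ([11], Chapter 10) provides points $c_1,\dots,c_D$ with
$$\pi\{x:\ \min_k|x-c_k|^2\le dv\}\to1.$$
When $R=0$, simply take $c_1=0$.

Let $\nu_0=\pi$ and $g_k=\mathcal N(-\kappa c_k,s^2\mathrm{Id}_d)$, and let each parent use the kernel whose $c_k$ is nearest to it. If $|x-c_k|^2\le dv$, then
$$\log\frac{\pi(Y)}{q_k(x,Y)}=d\log s+\frac{|Y-\kappa(x-c_k)|^2}{2s^2}-\frac{|Y|^2}2\le d\log s+O_{\mathbb P}(\sqrt d),$$
uniformly in $x$ and $k$. The scheme is consistent at time 0. Since $s<\cosh b$, Lemma 5.1 gives the result by induction. □

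For $R=0$ there is a single kernel, and this scheme coincides with both algorithms of [14].

5.3. *Rao–Blackwellized weights.* With these weights, a parent can use a proposal assembled from exponentially many kernels, none of which would be adequate alone. The boundary can be reached with a single mixture for the whole population, as in [14].

THEOREM 5.3. *If $b+R>\operatorname{arsinh}\kappa$ and $T$ is fixed, there is a scheme with Gaussian kernels and Rao–Blackwellized weights that is consistent at times $0,\dots,T$. Its coefficients $\alpha_{i,t}$ do not depend on $i$ and are functions of the weighted sample at time $t-1$.*

PROOF. Theorem 5.2 covers $R=0$, so assume $R>0$. Choose $0<\beta<\min(b,\operatorname{arsinh}\kappa)$ such that $R_0=\operatorname{arsinh}\kappa-\beta<R$, and put $\gamma=\log\cosh\beta$. Take $\delta>0$ so small that
$$3\delta<\beta,\qquad R_0+2\delta<R,\qquad\gamma+(8T+6)\delta<\log\cosh b.$$
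Set $D'=\lceil e^{d(R_0+2\delta)}\rceil$ and $L=e^{d(\gamma+3\delta)}$.

*The kernels.* Appendix B constructs Gaussian densities $g_1,\dots,g_{D'}$ and a continuous map $x\mapsto\alpha(x)$ such that
$$\bar\pi\{(x,y):\ \pi(y)>L\,q_{\alpha(x)}(x,y)\}\to0.\tag{13}$$

We also need a bound in the opposite direction. Apply Proposition 4.1 to these $D'$ kernels, with $\{\cosh(\beta-3\delta)\}^d$ in place of $N$. This number is at least $Le^{-6\delta d}$, and the corresponding $\Delta_{\mathrm{RB}}$ tends to $\delta$. Together with (10), we obtain
$$\mathbb P\{\pi(Y)\le Le^{-6\delta d}\,q_A(\xi,Y)\}\to0,\tag{14}$$
uniformly over pairs $(A,\xi)$ that are independent of $Y$ and have $\xi\sim\pi$.

Add a centered Gaussian density $g_0$, so diffuse that
$$\sup g_0\le N^{-1}\min_{|y|^2\le2d}\pi(y).$$
For large $d$ we have $D'+1\le D$, and any remaining kernels receive coefficient zero. The role of $g_0$ is to limit the number of points that survive resampling, so that one mixture can serve all of them.

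*The updating rule.* Put
$$n_t=\lceil e^{(8t+2)\delta d}\rceil,\qquad p_t=n_tLe^{\delta d}/N,\qquad w_t=Ne^{\delta d/2}/n_t.$$
For large $d$ and $t\le T$, we have $p_t\le1$ and $n_t\le N$. Start from $\nu_0=p\pi+(1-p)g_0$, where $p=e^{\delta d}/N$. Let $\mathcal P_t$ consist of the $n_t$ points with the largest weights at time $t$. At time $t+1$, all particles use the mixture
$$(1-p_t)\,q_0+p_t\,q_{\bar\alpha_t},\qquad\text{where}\quad\bar\alpha_t=\frac1{n_t}\sum_{x\in\mathcal P_t}\alpha(x).$$

*The induction.* We show that the scheme is consistent at time $t$ and that
$$\mathbb E\Big[\frac1N\sum_i\omega_{i,t}\,\mathbb I\{\omega_{i,t}<w_t\}\Big]\to0.$$

At time 0, all weights are at most $Ne^{-\delta d}$, which gives consistency. Also $\nu_0(y)/\pi(y)\le(e^{\delta d}+1)/N\le1/w_0$ when $|y|^2\le2d$ and $d$ is large. This gives the second assertion.

Suppose that both assertions hold at time $t<T$. At most $Z_tn_te^{-\delta d/2}$ points have weight at least $w_t$. With probability tending to 1, all of them belong to $\mathcal P_t$. It follows that $\mathbb P(\tilde x_{\iota,t}\in\mathcal P_t)\to1$.

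Write $q$ for the mixture used at time $t+1$. For $x\in\mathcal P_t$, we have $q\ge(p_t/n_t)q_{\alpha(x)}$. By Lemma 5.1(i), both (13) and (14) apply with $\tilde x_{\iota,t}$ as the parent, the latter with $A=\bar\alpha_t$. Thus, with probability tending to 1,
$$\frac{e^{\delta d}}N=\frac{p_t}{n_tL}\le\frac{q(\tilde x_{\iota,t},Y)}{\pi(Y)}\le\frac1N+\frac{p_te^{6\delta d}}L=\frac{1+n_te^{7\delta d}}N\le\frac1{w_{t+1}}.$$
The lower bound and Lemma 5.1(ii) give consistency at time $t+1$. The upper bound and (1) give the second assertion. □

## 6. Illustrations.

EXAMPLE 1. For random walks, $\kappa=1$ and $\operatorname{arsinh}\kappa=\log(1+\sqrt2)$. Table 1 lists points on the two boundaries.

TABLE 1. *Critical value of $N^{1/d}$ for random walk kernels*

| $D^{1/d}$ | 1 | 1.5 | 2 | $1+\sqrt2$ |
|---|---|---|---|---|
| Basic weights | 1.414 | 1.202 | 1.118 | 1.082 |
| Rao–Blackwellized weights | 1.414 | 1.115 | 1.018 | 1 |

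The function $\log\cosh$ is convex and has slope $1/\sqrt2$ at $\operatorname{arsinh}1$. Under the hypothesis of Corollary 4.3, either choice of weights therefore requires
$$N\,D^{1/\sqrt2}\ge2^{d/2}e^{-8\sqrt d}.$$

EXAMPLE 2. Consider the Langevin drift $m(x)=x+\theta\nabla\log\pi(x)$, with a step $\theta>0$ common to all kernels. Suppose that $\log\pi$ is twice continuously differentiable and that its Hessian has operator norm at most $c<1/\theta$. Then $m$ is injective and (A) holds with $\kappa=1-\theta c$. When $\theta c\to0$, the lower bounds have the same exponential rates as for random walks.

EXAMPLE 3. The term $1/n!$ in Theorem 4.2(i) cannot be reduced. Take $D=1$ and $m(x)=x$, and let $\pi=g_1=\nu_0$ be proportional to $|x|^{-d}$ on $1\le|x|\le e^L$. Under $\pi$, the *level* $L^{-1}\log|x|$ is uniform on $[0,1]$.

Fix $d$, $N$ and $n$, and let $L\to\infty$. A parent $x$ and an increment $z$ produce the weight
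$$(|z|/|x+z|)^d\,\mathbb I\{1\le|x+z|\le e^L\}.$$
In the limit, this weight is 1 if $z$ has the higher level and 0 otherwise, and the level of $x+z$ is the larger of the two levels. Until all weights vanish, the limit is a particle system on $[0,1]$ that does not depend on $d$.

Now let $N\to\infty$ in that system. By induction and the law of large numbers, the resampled levels at time $t$ have limiting density $(t+1)u^t$, and $Z_t\to1/(t+1)$. Hence $Z_0\cdots Z_{n-1}\to1/n!$. Choosing $N$ large, then $d$, then $L$, makes $\varepsilon$ arbitrarily small while the expectation in Theorem 4.2(i) is arbitrarily close to $1/n!$.

## 7. Conclusion and perspectives.

For random walk kernels, no choice of target or updating rule lets the algorithms of [14] estimate the normalizing constant at consecutive iterations with both $N$ and $D$ subexponential in $d$. For a Gaussian target and exponentially many kernels, Rao–Blackwellization lowers the best possible population size by an exponential factor. When $D>1$, our constructions use updating rules designed for the purpose. We do not claim that the rule of [14] attains the boundaries.

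The lower bounds concern the normalizing constant and the law of parent–offspring pairs. They cannot extend in general to self-normalized averages of the offspring alone. For a uniform target on a ball, an exact initial sample stays accurate over a fixed number of iterations if the steps are uniform on a sufficiently small ball.

Three modifications fall outside our assumptions: independent or continuously refitted proposals [6], weights whose denominator averages over all parents [15, 18], and tempering with invariant Markov moves [5]. It also remains to determine the exact boundary for a given non-Gaussian target, for which Theorem 4.2 provides only a lower bound.

## APPENDIX A: ENTROPY ALONG THE HEAT FLOW

We collect the standard facts used in Section 3; see [8, 20] and [11], Chapter 17. Let $V=(V_1,V_2)$ take values in $\mathbb R^d\times\mathbb R^d$ and have finite second moments. Let $\Omega$ be a positive definite $2\times2$ matrix, and let $V_s=V+\sqrt s\,G$, where $G\sim\mathcal N(0,\Omega\otimes\mathrm{Id}_d)$ is independent of $V$. For $s>0$, $V_s$ has a smooth positive density $f_s$. Its Fisher matrix is
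$$(J_s)_{jk}=\mathbb E\langle\nabla_j\log f_s(V_s),\nabla_k\log f_s(V_s)\rangle,\qquad j,k\in\{1,2\}.$$
This matrix is translation invariant and convex in the density, so that $J_s\preceq d\,(s\Omega)^{-1}$. De Bruijn's identity reads
$$\frac{\mathrm d}{\mathrm ds}h(V_s)=\frac12\operatorname{tr}(\Omega J_s).\tag{15}$$

Let $\ell(V)=\ell_1V_1+\ell_2V_2$ with $\ell\ne0$. If $\ell^{\mathsf T}w=1$, the score of $\ell(V_s)$ is the conditional expectation of $w_1\nabla_1\log f_s+w_2\nabla_2\log f_s$ given $\ell(V_s)$. The Fisher information of $\ell(V_s)$ is therefore at most $w^{\mathsf T}J_sw$. Taking $w=\Omega\ell/(\ell^{\mathsf T}\Omega\ell)$ and applying de Bruijn's identity to $\ell(V_s)$ gives
$$\frac{\mathrm d}{\mathrm ds}h(\ell(V_s))\le\frac12\operatorname{tr}(\Omega^\ell J_s).\tag{16}$$

As $s\downarrow0$, $h(V_s)$ decreases to $h(V)$, by upper semicontinuity of entropy under a second moment bound. As $s\to\infty$, $h(V_s)-h(\sqrt s\,G)\to0$, because $h(V_s)$ lies between $h(\sqrt s\,G)$ and the entropy of the Gaussian law with the covariance of $V_s$. The same limits hold for $\ell(V_s)$.

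All these statements extend to entropies conditioned on a variable $K$, when $G$ is independent of $(V,K)$ and $h(V\mid K)$ is finite. The uniform bound on $J_s$ allows (15) and (16) to be averaged over $K$. The limit at 0 follows by monotone convergence. The limit at infinity follows from $h(\sqrt s\,G)\le h(V_s\mid K)\le h(V_s)$ and its analogue for $\ell(V_s)$.

## APPENDIX B: PROOF OF (13)

We use the soft covering argument of Wyner [24], with the likelihood weighting of Cuff [12]. Let $(x,y)\sim\bar\pi$ and $z=y-\kappa x$. The Gaussian construction in the proof of Corollary 3.2 provides a vector $U\in\mathbb R^d$ such that the coordinate triples of $(x,z,U)$ are i.i.d. nondegenerate Gaussian and
$$I(x;z\mid U)=d\gamma,\qquad I(U;x,z)=dR_0.$$
Write $p$ for the associated densities, so that $p(x,z)=\pi(x)\pi(y)$. By the law of large numbers, the set
$$\mathcal T=\big\{(x,z,u):\ p(x,z\mid u)\le e^{d(\gamma+\delta)}p(x\mid u)\,p(z\mid u),\ \ p(x,z\mid u)\le e^{d(R_0+\delta)}p(x,z)\big\}$$
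has probability tending to 1.

Draw independent copies $U_1,\dots,U_{D'}$ of $U$, independently of $(x,z)$, and define
$$g_k(z)=p(z\mid U_k),\qquad\alpha_k(x)=\frac{p(x\mid U_k)}{\sum_jp(x\mid U_j)}.$$
Consider
$$\Theta=\frac1{D'}\sum_k\frac{p(x,z\mid U_k)}{p(x,z)}\,\mathbb I_{\mathcal T}(x,z,U_k).$$
Given $(x,z)$, its mean is $\mathbb P\{(x,z,U)\in\mathcal T\mid x,z\}$, and its variance is at most $e^{d(R_0+\delta)}/D'\le e^{-\delta d}$. Hence $\Theta\to1$ in probability.

By Markov's inequality, $\sum_jp(x\mid U_j)\le D'e^{\delta d}\pi(x)$ with probability at least $1-e^{-\delta d}$. With probability tending to 1, therefore,
$$q_{\alpha(x)}(x,y)=\frac{\sum_kp(x\mid U_k)\,p(z\mid U_k)}{\sum_jp(x\mid U_j)}\ge\Theta\,e^{-d(\gamma+2\delta)}\pi(y)\ge\frac{\pi(y)}L.$$
This probability is an average over $U_1,\dots,U_{D'}$. Some deterministic choice of these vectors, for each $d$, thus satisfies (13). □
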